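# One Gradient per Step Learns a Whole Subspace: Minimax-Optimal Geometry-Aware Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a low-rank random weight perturbation can learn the sharp directions of a heterogeneous sequence of losses when it sees only the one gradient evaluated at its own perturbed point. We work in a third-order model of the losses, with arbitrary Hessians chosen independently of the learner. The benchmark is the adversarial perturbation covariance of a prescribed spectrum, selected in hindsight. For rank $r$ and a flat spectrum in dimension $d\ge4r$, the minimax regret over $T$ steps is
$$\Theta\Big(\min\Big\{T,\sqrt{(1+B^2)\,rT\log(d/r)}\Big\}\Big),$$
where $B$ bounds the non-Hessian part of the gradient. For a general spectrum $\lambda$, the rank is replaced by $(\sum_j\sqrt{\lambda_j})^2$. This is optimal up to logarithms when $B\ge1$ and $d,T$ are large. Our method uses $O(dr)$ memory, needs no eigengap, and can track the geometry on every time window. The main tool is a comparison inequality: a random complex step size prevents unbiased noise of bounded kurtosis from destroying the growth of a small overlap.

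## 1 Introduction

Perturbing the weights during training is a standard way to look for flat minima, in centralized and in federated learning [2, 3, 4]. Sharpness-aware minimization (SAM) chooses the perturbation adversarially and pays for a second gradient. Isotropic noise costs no extra gradient, but it detects only the average curvature.

Zhang et al. [1] proposed a method between the two, called SPAS. It samples a Gaussian perturbation in a rank-$r$ subspace, evaluates one gradient, and reuses that gradient to update the subspace. They observe that the relevant geometry is low-rank, anisotropic and evolving, and they report accuracy comparable to SAM. Their theory does not address whether the learned subspace captures the curvature.

The difficulty is that the perturbation is also the only measurement. A step of subspace iteration multiplies one matrix by $r$ vectors. Here each Hessian is multiplied by a single vector, the product is added to an unknown base gradient, and the next client or minibatch brings a different Hessian. We therefore ask: *can one gradient per step learn the adversarial rank-$r$ perturbation without a polynomial price in the dimension, and what is the exact price in the rank?*

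We answer both parts with ***S**ubspace **P**erturbation with **C**omplex **S**teps* (**SPCS**). Our contributions are as follows.

- We prove a comparison inequality for the logarithm of a noisy linear update (Theorem 1). It lets a rank-one update imitate a linear evolution of the whole subspace.
- We show that SPCS has regret of order $\sqrt{(1+B^2)T}\sum_j\sqrt{\lambda_j\log(ed/j)}$ for every spectrum $\lambda$. A similar bound holds on every window (Theorem 2).
- We prove lower bounds that match up to constants for flat spectra, and up to logarithms for general spectra (Theorem 3). For a flat spectrum and $B=O(1)$, seeing one gradient instead of the entire Hessian costs a factor $\Theta(\sqrt r)$.

## 2 Related Work

**Perturbations and Flat Minima.** To second order, a centered perturbation with covariance $\Sigma$ penalizes $\operatorname{tr}(H\Sigma)$. Isotropic noise thus penalizes the trace of the Hessian, while full-batch SAM reduces its top eigenvalue under an eigengap assumption [5]. The weighted eigenvalue sums studied here include both quantities. We take from [1] the design of a low-rank Gaussian sampler driven by its own gradients.

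**Online PCA.** When each matrix is revealed in full, the minimax regret for a flat spectrum is $\Theta(\sqrt{T\log(d/r)})$ in our normalization [7]. The faster methods of [8, 9] still need the accumulated matrix. Garber [10] asked whether Oja's rule [6] suffices, and Zheng [11] showed that it has linear regret for every deterministic constant step size.

The closest result is [12]. It runs Oja's rule with one random step size and obtains regret $O(\sqrt{T\log d\log T})$ for the top direction from exact products. Block Oja methods use $r$ products per matrix [13]. With scalar feedback, the regret is polynomial in $d$ [14, 15]. Our subject is the regime of fewer products than directions, where we know of no earlier $\sqrt T$ regret bound with polylogarithmic dependence on $d$.

**Proof Techniques.** Drawing a step size once at initialization appears in [12]. Our average over complex step sizes is related to the multivariate Golden–Thompson inequality [16]. Exterior powers are used for Oja's algorithm in [17]. That analytic noise cannot decrease an expected log-modulus is the basic property of Hardy martingales [18]. Our noise is not analytic, which is why Theorem 1 is needed. The lower bounds adapt the planted Wigner construction of [19].

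## 3 Methodology

### 3.1 Problem Definition

At step $t$, a client or minibatch supplies a loss $L_t$, which is evaluated at $w_t+\rho\epsilon$. We replace the loss by its third-order Taylor polynomial at $w_t$. Its gradient, divided by $\rho$, is
$$g_t=H_t\epsilon+e_t(\epsilon),\qquad e_t(\epsilon)=b_t+Q_t(\epsilon).\tag{1}$$
Here $H_t$ is the Hessian, $b_t=\nabla L_t(w_t)/\rho$, and $Q_t$ is a homogeneous quadratic map. A perturbation $\epsilon\sim\mathcal N(0,\Sigma)$ raises the expected loss by $\frac{\rho^2}2\operatorname{tr}(H_t\Sigma)$.

Fix a spectrum $\lambda_1\ge\dots\ge\lambda_r>0$ with sum one and $r\le d$, and put $\lambda_j=0$ for $j>r$. The spectrum is *flat* if $\lambda_j=1/r$ for $j\le r$. The admissible covariances are
$$\mathcal K_\lambda=\operatorname{conv}\{U\operatorname{diag}(\lambda)U^\top:U\in\mathbb R^{d\times r},\ U^\top U=I\}.$$
Write $\mu_1(H)\ge\mu_2(H)\ge\cdots$ for the eigenvalues of $H$. Then $\max_{\Sigma\in\mathcal K_\lambda}\operatorname{tr}(H\Sigma)=\sum_j\lambda_j\mu_j(H)$.

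At each step the learner chooses $\Sigma_t\in\mathcal K_\lambda$ and draws $\epsilon_t\sim\mathcal N(0,\Sigma_t)$ with fresh randomness, which it may remember. It observes only $g_t=H_t\epsilon_t+e_t(\epsilon_t)$. Its regret on an interval $\mathcal I$ is
$$\operatorname{Reg}(\mathcal I)=\mathbb E\Big[\sum_j\lambda_j\,\mu_j\Big(\sum_{t\in\mathcal I}H_t\Big)-\sum_{t\in\mathcal I}\operatorname{tr}(H_t\Sigma_t)\Big].\tag{2}$$
Small regret means that the sampled perturbations raise the loss almost as much as the best admissible covariance for the aggregate loss.

**Second moments do not suffice.** The updates in [1] use past gradients only through $g_sg_s^\top$. Any learner of this kind has linear regret when $d\ge2r$. To see this, take $e_t=0$ and $H_t=\pm(P-P')$, where $P,P'$ project onto orthogonal $r$-dimensional subspaces. The covariances $\Sigma_t$ have the same law for both signs, so the two regrets sum to $2T$. We will instead correlate the gradient with the perturbation that produced it.

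### 3.2 Subspace Perturbation with Complex Steps

#### 3.2.1 Representation

We split the spectrum into dyadic blocks. Let $a_k=\lambda_k-\lambda_{k+1}$ and $K_\ell=\{k\le r:2^\ell\le k<2^{\ell+1}\}$. Block $\ell$ has weights
$$\alpha_j=\sum_{k\in K_\ell,\ k\ge j}a_k.\tag{3}$$
Let $q$ be the number of positive weights, and discard blocks with $q=0$. The weights of all blocks sum to $\lambda$. A flat spectrum has one block.

Each block stores a *complex* matrix $Z_t=[z_{t,1},\dots,z_{t,q}]\in\mathbb C^{d\times q}$ with orthonormal columns. We suppress the block index.

#### 3.2.2 Generation

Each block draws independent standard complex Gaussians $\xi_{t,1},\dots,\xi_{t,q}$, with $\mathbb E|\xi_{t,j}|^2=1$. We set
$$\epsilon_t=\sum_{\text{blocks}}\ \sum_{j\le q}\sqrt{2\alpha_j}\,\operatorname{Re}(\xi_{t,j}z_{t,j}),\qquad\chi_{t,j}=\sqrt{2/\alpha_j}\;\overline{\xi_{t,j}}.\tag{4}$$
The vector $\epsilon_t$ is a real Gaussian with covariance $\Sigma_t=\sum_{\text{blocks}}\sum_j\alpha_j\operatorname{Re}(z_{t,j}z_{t,j}^*)$. For every real symmetric $H$ we have $\operatorname{tr}(H\Sigma_t)\le\sum_j\lambda_j\mu_j(H)$, so $\Sigma_t\in\mathcal K_\lambda$ by convex separation.

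The term $e_t(\epsilon_t)$ is even in the Gaussians and $\chi_{t,j}$ is odd. Hence, conditionally on the past and on $H_t,e_t$,
$$\mathbb E[\chi_{t,j}\,g_t]=H_tz_{t,j}.\tag{5}$$

#### 3.2.3 Adaptation

By (5), the rank-one matrix $g_t\chi_t^\top$ is an unbiased estimate of $H_tZ_t$. Unbiasedness alone is not enough. The overlap with the best subspace starts very small and must grow multiplicatively, and centered noise can lower its expected logarithm. We correct this with a random multiplier.

For $\varrho\ge2$, let $\pi_\varrho$ be the law of $\varrho e^{i\theta}$, where $\theta$ has density $(1+2\varrho^{-1}\cos\theta)/(2\pi)$ on $[-\pi,\pi]$. Given $\kappa\ge1$, put $p=1/(2\kappa)$ and $R=512\kappa^2$, and define two random variables.

- To draw $c$, first draw $\varrho\ge R$ with $\Pr(\varrho>Rx)=x^{-3}$ for $x\ge1$. Then draw $c\sim\pi_\varrho$.
- The variable $c'$ is $0$ with probability $1-p$. Otherwise it is $1/p$ times a sample from $\pi_2$.

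Both have mean one. Moreover, $\mathbb E|c|^2=3R^2$ and $|c'|\le2/p$.

**Theorem 1 (Noise comparison).** *Let $X$ be a complex random variable, independent of $c$, with $\mathbb E|X|^4\le\kappa(\mathbb E|X|^2)^2<\infty$. Then for every $a\in\mathbb C$,*
$$\mathbb E\log|a+cX|\ \ge\ \mathbb E\log|a+c'\,\mathbb EX|.\tag{6}$$

There is no error term, however large the noise is relative to $a$ or $\mathbb EX$. The algorithm uses $c$ with $\kappa=729$. The variable $c'$ occurs only in the analysis.

Below, $\operatorname{orth}$ denotes Gram–Schmidt orthonormalization, and each $\Gamma$ is a fresh matrix of standard complex Gaussians.

> **Algorithm 1: SPCS**
>
> **Input:** spectrum $\lambda$, length $T$, bound $B$, and whether to refresh. Put $D=dT$ with refresh and $D=d$ without.
>
> 1. Draw $\phi\in[-\pi/2,\pi/2]$ once, with density $(2/\pi)\cos^2\phi$.
> 2. In each block, set $Z_1=\operatorname{orth}(\Gamma)$ and $\zeta=\eta e^{i\phi}$, where $\eta^2=\dfrac{\|\alpha\|_1\log(eD/2^\ell)}{(1+B^2)\,qT}$.
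> 3. For $t=1,2,\dots$:
>    - Draw $\epsilon_t$ by (4), observe $g_t$, and draw an independent copy $c_t$ of $c$.
>    - In each block, set $Z_t'=\operatorname{orth}(Z_t+\zeta c_t\,g_t\chi_t^\top)$.
>    - Set $Z_{t+1}=\operatorname{orth}(Z'_t+\Gamma/\sqrt D)$ with refresh, and $Z_{t+1}=Z'_t$ without.

### 3.3 Discussion

All blocks share one gradient, and together they store at most $3r$ columns. Without refresh, a step costs $O(dr)$ operations by rank-one QR updating [20]. With refresh it costs $O(dr^2)$, as in [1].

The real part of $\zeta$ moves the subspace toward high curvature. The random phase $\phi$ handles Hessians that do not commute. The multipliers $c_t$ compensate for having only one product per Hessian.

## 4 Theoretical Analysis

**Assumption 1.** *The sequence $(H_t)$ of real symmetric matrices is independent of the learner's randomness, and $\mathbb E\|H_t\|^2\le1$ in operator norm.*

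**Assumption 2.** *Let $\mathcal F_t$ be generated by the whole Hessian sequence and everything before step $t$. The learner's fresh randomness at step $t$ is independent of $(\mathcal F_t,e_t)$, and $\mathbb E[\|e_t(\epsilon_t)\|^2\mid\mathcal F_t]\le B^2$.*

The Hessians may be indefinite and may change arbitrarily between steps. The terms $e_t$ may be biased, may contain sampling noise, and may react to the learner. Throughout, $C$ and $c_0$ denote positive absolute constants.

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, SPCS satisfies*
$$\operatorname{Reg}(\mathcal I)\le C\sqrt{(1+B^2)T}\ \sum_{j=1}^r\sqrt{\lambda_j\log(eD/j)}.\tag{7}$$
*Without refresh, this holds with $D=d$ for $\mathcal I=[1,T]$. With refresh, it holds with $D=dT$ for every interval $\mathcal I$ of at most $T$ steps.*

**Theorem 3 (Lower bounds).** *For every learner, with unrestricted time and memory, there are instances satisfying Assumptions 1 and 2 with the following regret on $[1,T]$.*

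*(a) For a flat spectrum, $d\ge4r$ and $B\ge0$,*
$$\operatorname{Reg}\ge c_0\min\Big\{T,\sqrt{(1+B^2)\,rT\log(d/r)}\Big\}.$$

*(b) For any spectrum, $B\ge1$, $d\ge32r^2$ and $T\ge B^2r^2$,*
$$\operatorname{Reg}\ge\frac{c_0B\sqrt T}{\log(er)}\sum_j\sqrt{\lambda_j}.$$

*(c) Let the spectrum be flat and $d\ge4r$. Suppose that, after fixing $\Sigma_t$, the learner receives $m$ exact products of $H_t$ with adaptively chosen vectors in place of $g_t$. Then $\operatorname{Reg}\ge c_0\min\{T,\sqrt{rT/m}\}$.*

**The price of rank.** For a flat spectrum and $D=d$, the sum in (7) is at most $\sqrt{r\log(e^2d/r)}$. Regret never exceeds $2T$. Theorems 2 and 3(a) therefore give the minimax rate stated in the abstract.

In the usual normalization of online PCA, the learner plays a random rank-$r$ projection with mean $r\Sigma_t$. One matrix–vector product per round then gives regret $O(r^{3/2}\sqrt{T\log(ed/r)})$. By Theorem 3(c), the factor $r^{3/2}$ is necessary for any constant number of products, however they are chosen.

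**The price of anisotropy.** By (7) and Theorem 3(b), the relevant size of a spectrum is $\sum_j\sqrt{\lambda_j}$. For example, if $\lambda_j\propto j^{-2}$, the regret is polylogarithmic in $d$ even at full rank.

**Global curvature from local gradients.** Suppose the losses are i.i.d. and are expanded at a fixed model, with mean Hessian $\bar H$. For $\bar\Sigma=T^{-1}\sum_t\Sigma_t$, Jensen's inequality gives
$$\sum_j\lambda_j\mu_j(\bar H)-\mathbb E\operatorname{tr}(\bar H\bar\Sigma)\le\operatorname{Reg}([1,T])/T.$$
Thus $O((1+B^2)r\log(ed/r)/\delta^2)$ gradients, one per sampled client, capture the mean of the top $r$ global eigenvalues to expected accuracy $\delta$. No similarity between clients and no eigengap is required.

## 5 Conclusion

A random perturbation can learn a whole adversarial subspace from the gradients it induces, at one gradient per step. The dimension enters only through a logarithm. The rank enters through $\sum_j\sqrt{\lambda_j}$, and the lower bounds show that this cost is inherent in the feedback.

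---

Appendix A states the limitations. Appendices B, C and D prove Theorems 1, 2 and 3.

## A Limitations

The bounds concern expected regret in the Taylor model (1). They make no claim about test error.

Assumption 1 covers losses expanded along a prescribed trajectory. It also covers a model frozen during a communication round, provided SPCS restarts in each round. It does not cover Hessians that react to the perturbations within a run. When clients have different architectures, the results apply to each client's stream separately.

The absolute constants in Theorem 1 are very large and have not been optimized. We have not evaluated SPCS empirically.

## B Proof of Theorem 1

If $a=0$, the right side of (6) is $-\infty$. Otherwise, dividing by $a$ reduces the claim to $a=1$.

A sample $c\sim\pi_\varrho$ satisfies $\mathbb Ec=1$, $\mathbb Ec^{-1}=\varrho^{-2}$, and $\mathbb Ec^n=0$ for $|n|\ge2$. Expand the logarithm in powers of $cx$ when $\varrho|x|<1$, and in powers of $(cx)^{-1}$ when $\varrho|x|>1$. With continuity at $\varrho|x|=1$, this gives
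$$\mathbb E_{\pi_\varrho}\log|1+cx|=\log_+(\varrho|x|)+\operatorname{Re}x\cdot\min\{1,(\varrho|x|)^{-2}\}.\tag{8}$$

Let $x_0=\mathbb EX$. For the multiplier $c'$, (8) and the bound on $|c'|$ yield
$$\mathbb E\log|1+c'x_0|\ \begin{cases}=\operatorname{Re}x_0&\text{if }|x_0|\le p/2,\\ \le p\log(1+2|x_0|/p)&\text{always.}\end{cases}\tag{9}$$

For the multiplier $c$, put $y=R|x|$ and average (8) over $\varrho$. The first term becomes the increasing function
$$G(y)=\begin{cases}y^3/3,&y\le1,\\ 1/3+\log y,&y\ge1.\end{cases}$$
The second term has absolute value at most $1/R$. It also differs from $\operatorname{Re}x$ by at most $|x|$, and only on the event $\varrho|x|>1$, whose probability is at most $y^3$. Therefore
$$\mathbb E\log|1+cx|\ge G(y)+\max\{\operatorname{Re}x-y^4/R,\ -1/R\}.\tag{10}$$

Let $s=R(\mathbb E|X|^2)^{1/2}$, so that $|x_0|\le s/R$. The Paley–Zygmund inequality gives $\Pr(R|X|\ge s/2)\ge9/(16\kappa)\ge p$. Hence $\mathbb EG(R|X|)\ge pG(s/2)$.

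*Case $s\le4$.* We have $G(y)\ge y^4/16$ on $[0,2]$. This is clear on $[0,1]$. On $[1,2]$ the difference is concave and positive at both endpoints. Since $R=256\kappa/p$, (10) gives
$$\mathbb E\log|1+cX|\ge\operatorname{Re}x_0+\frac{ps^4}{256}-\frac{\kappa s^4}R=\operatorname{Re}x_0.$$
Also $|x_0|\le4/R\le p/2$, so the first line of (9) proves the claim.

*Case $s>4$.* By (10) and $1/R\le p/3$,
$$\mathbb E\log|1+cX|\ge p\log(s/2)\ge p\log(1+s/4)\ge p\log(1+2|x_0|/p).$$
The second line of (9) proves the claim. ∎

## C Proof of Theorem 2

### C.1 Tools

**Hypercontractivity** [21]. A real polynomial $f$ of degree at most $n$ in Gaussian variables satisfies $\|f\|_4\le3^{n/2}\|f\|_2$. Minkowski's inequality, applied to the sum of squared coordinates, extends this to complex and vector-valued polynomials. In particular, Theorem 1 applies with $\kappa=729$ to polynomials of degree at most three.

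**Carleman's formula** [22]. For a polynomial $F$ with $F(0)=1$ and any $\eta>0$,
$$\operatorname{Re}F'(0)\le\frac2{\pi\eta}\int_{-\pi/2}^{\pi/2}\log|F(\eta e^{i\phi})|\cos\phi\,d\phi+\frac1\pi\int_0^\eta\Big(\frac1{y^2}-\frac1{\eta^2}\Big)\log|F(iy)F(-iy)|\,dy.\tag{11}$$
The right side minus the left equals $2\sum_z(|z|^{-2}-\eta^{-2})\operatorname{Re}z$, summed over the zeros of $F$ with $|z|<\eta$ and $\operatorname{Re}z>0$.

**Exterior powers.** For $Y=[y_1,\dots,y_k]$, write $\wedge Y=y_1\wedge\dots\wedge y_k$. Its squared norm is $\det(Y^*Y)$, and $\wedge\operatorname{orth}(Y)=\wedge Y/\|{\wedge Y}\|$. A Hermitian matrix $H$ induces a Hermitian operator on $\bigwedge^k\mathbb C^d$ by
$$H^{[k]}(\wedge Y)=\sum_{j\le k}y_1\wedge\dots\wedge Hy_j\wedge\dots\wedge y_k.$$
It satisfies $\|H^{[k]}\|\le k\|H\|$. For orthonormal $Y$, we have $\langle\wedge Y,H^{[k]}{\wedge Y}\rangle=\operatorname{tr}(Y^*HY)$. Inner products are linear in the second argument.

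**Lemma 1.** *Let $f$ be a linear functional on $\bigwedge^k\mathbb C^d$, and let $v$ be a wedge of $k$ orthonormal vectors. For $Y\in\mathbb C^{d\times k}$ and $\tau>0$,*
$$\mathbb E\log|f(\wedge(Y+\tau\Gamma))|\ge\max\Big\{\log|f(\wedge Y)|,\ \log|f(v)|+\frac k2\log\frac{\tau^2k}{e^2}\Big\},$$
$$\mathbb E\log\|{\wedge(Y+\tau\Gamma)}\|\le\tfrac12\log\det(Y^*Y+\tau^2dI).$$

*Proof.* The second inequality follows from concavity of $\log\det$.

For the first, we use three times that the mean of $\log|h|$ over the unit circle is at least $\log|h(0)|$ for a polynomial $h$. Let $\omega$ be uniform on that circle.

Since $\omega\Gamma$ has the law of $\Gamma$, taking $h(\omega)=f(\wedge(Y+\omega\tau\Gamma))$ gives the bound $\log|f(\wedge Y)|$.

By homogeneity, $|h(\omega)|=|f(\wedge(\bar\omega Y+\tau\Gamma))|$ on the circle. The expectation is therefore also at least $\mathbb E\log|f(\wedge\tau\Gamma)|$.

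Finally, let $P$ project onto the span of the factors of $v$. The matrix $P\Gamma+\omega(I-P)\Gamma$ has the law of $\Gamma$, so
$$\mathbb E\log|f(\wedge\tau\Gamma)|\ge\mathbb E\log|f(\wedge\tau P\Gamma)|=\log|f(v)|+k\log\tau+\mathbb E\log|\det\Gamma_k|,$$
where $\Gamma_k$ is a $k\times k$ standard complex Gaussian matrix. The variable $|\det\Gamma_k|^2$ is a product of Gamma variables with shapes $1,\dots,k$. The one with shape $j$ has expected logarithm at least $\log j-1$. Thus $\mathbb E\log|\det\Gamma_k|^2\ge\log k!-k\ge k\log(k/e^2)$. ∎

### C.2 The First $k$ Columns of One Block

Fix a block, an index $k\le q$, and an interval $\mathcal I=[t_0,t_1]$ allowed by the theorem. Condition on the Hessians. Define
$$\psi_t=z_{t,1}\wedge\dots\wedge z_{t,k},\qquad A_t=H_t^{[k]},\qquad\gamma_t=\langle\psi_t,A_t\psi_t\rangle,$$
$$V_t=(\|H_t\|^2+B^2)\sum_{j\le k}\alpha_j^{-1},\qquad V=\sum_{t\in\mathcal I}V_t.$$
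Since $\|\alpha\|_1\le1$, Cauchy–Schwarz gives $k^2\le\sum_{j\le k}\alpha_j^{-1}$. Hence $\|A_t\|^2\le V_t$.

Let $v$ be the wedge of $k$ orthonormal top eigenvectors of $\sum_{t\in\mathcal I}H_t$. In Steps 1–3 we also condition on $\phi$. All logarithms have integrable positive parts, so their expectations are defined in $[-\infty,\infty)$.

**Step 1: Volume grows no faster than the gain.** The update adds a multiple of the same vector $g_t$ to every column, and $g_t\wedge g_t=0$. The wedge of the first $k$ updated columns is therefore exactly
$$\tilde\psi_t=\psi_t+\zeta c_t\Psi_t,\qquad\Psi_t=g_t\wedge\sum_{j\le k}(-1)^{j-1}\chi_{t,j}\bigwedge_{n\le k,\,n\ne j}z_{t,n}.$$
Since $c_t$ has no atoms, $\tilde\psi_t\ne0$ almost surely, and the algorithm is well defined.

Given $\mathcal F_t$ and $e_t$, the vector $\Psi_t$ is a polynomial of degree at most three in the fresh Gaussians. By (5), its conditional mean is $A_t\psi_t$.

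The $(k-1)$-fold wedges in $\Psi_t$ are orthonormal, so $\|\Psi_t\|^2\le\|g_t\|^2\sum_{j\le k}|\chi_{t,j}|^2$. By parity, $\mathbb E[\|g_t\|^2\mid\mathcal F_t]\le\|H_t\|^2+B^2$. Cauchy–Schwarz and hypercontractivity, applied given $\mathcal F_t$ and $e_t$, now give $\mathbb E\|\Psi_t\|^2\le CV_t$. Using $\log x\le(x^2-1)/2$ and $\mathbb Ec_t=1$, we obtain
$$\mathbb E\log\|\tilde\psi_t\|\le\eta\cos\phi\ \mathbb E\gamma_t+C\eta^2V_t.\tag{12}$$

**Step 2: Comparison with a linear evolution.** Let $c'_t$ be independent copies of $c'$, independent of everything else. Define linear functionals backward in time by
$$f_{t_1+1}=\langle v,\cdot\rangle,\qquad f_t=f_{t+1}\circ(I+\zeta c'_tA_t),$$
and put $u_t=\mathbb E\log|f_t(\psi_t)|$.

Condition on $\mathcal F_t$, $e_t$ and $f_{t+1}$. This does not change the laws of $\xi_t$, $c_t$ or $c'_t$, because $f_{t+1}$ depends only on the Hessians, $\phi$, and the later variables $c'_s$. Apply Theorem 1 with $a=f_{t+1}(\psi_t)$ and $X=\zeta f_{t+1}(\Psi_t)$. Since $a+c_t'\,\mathbb EX=f_t(\psi_t)$, it gives
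$$u_t\le\mathbb E\log|f_{t+1}(\tilde\psi_t)|.$$

Without refresh, the right side equals $u_{t+1}+\mathbb E\log\|\tilde\psi_t\|$. With refresh, apply Lemma 1 to the first $k$ columns of $Z_t'$ with $\tau^2=1/(dT)$. The added noise does not decrease the expected logarithm of $|f_{t+1}|$, and renormalizing lowers it by at most $\frac k2\log(1+1/T)$. In both cases,
$$u_t\le u_{t+1}+\mathbb E\log\|\tilde\psi_t\|+\frac k{2T}.\tag{13}$$

**Step 3: The endpoints.** Clearly $u_{t_1+1}\le0$. At the other end, define the random polynomial
$$F(z)=\big\langle v,(I+zc'_{t_1}A_{t_1})\cdots(I+zc'_{t_0}A_{t_0})v\big\rangle,$$
so that $f_{t_0}(v)=F(\zeta)$. Its coefficients do not depend on $\phi$.

Apply Lemma 1 to the Gaussian matrix that produced $Z_{t_0}$. For $t_0=1$ take $Y=0$ and $\tau^2=1/d$. Otherwise use the preceding refresh. Either way,
$$u_{t_0}\ge\mathbb E\log|F(\zeta)|-\frac k2\log\frac{e^2D}k-\frac k2.$$
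Summing (13) and using (12) gives, for every $\phi$,
$$\mathbb E\log|F(\eta e^{i\phi})|\le\eta\cos\phi\sum_{t\in\mathcal I}\mathbb E[\gamma_t\mid\phi]+2k\log\frac{eD}k+C\eta^2V.\tag{14}$$

**Step 4: Averaging over the phase.** We have $F(0)=1$ and
$$\mathbb EF'(0)=\sum_{t\in\mathcal I}\langle v,A_tv\rangle=\sum_{j\le k}\mu_j\Big(\sum_{t\in\mathcal I}H_t\Big).$$
Let $y$ be real. Since $A_t$ is Hermitian and $\mathbb Ec'=1$, every fixed vector $x$ satisfies
$$\mathbb E\|(I+iyc'A_t)x\|^2=\|x\|^2+y^2\,\mathbb E|c'|^2\,\|A_tx\|^2\le e^{Cy^2V_t}\|x\|^2.$$
Independence of the factors and Jensen's inequality give $\mathbb E\log|F(iy)|\le Cy^2V$.

Take expectations in (11). Fubini's theorem applies because the coefficients of $F$ are bounded and $F(z)F(-z)=1+O(z^2)$, so both integrands are bounded above. The second integral contributes at most $C\eta V$. In the first, insert (14). The gain receives the weight $(2/\pi)\cos^2\phi$, which is the density of $\phi$. Averaging also over the Hessians, we conclude that
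$$\mathbb E\Big[\sum_{j\le k}\mu_j\Big(\sum_{t\in\mathcal I}H_t\Big)-\sum_{t\in\mathcal I}\sum_{j\le k}z_{t,j}^*H_tz_{t,j}\Big]\le\frac{Ck}\eta\log\frac{eD}k+C\eta(1+B^2)T\sum_{j\le k}\frac1{\alpha_j}.\tag{15}$$

### C.3 Summing over Columns and Blocks

Multiply (15) by $a_k$, and sum over all blocks and all $k\in K_\ell$ with $a_k>0$. By (3), the left sides add up to $\operatorname{Reg}(\mathcal I)$. Within a block,
$$\sum_ka_kk=\|\alpha\|_1,\qquad\sum_ka_k\sum_{j\le k}\alpha_j^{-1}=q.$$
With the chosen $\eta$, block $\ell$ therefore contributes at most
$$C\sqrt{(1+B^2)T\,q\,\|\alpha\|_1\log(eD/2^\ell)}.$$
We have $q<2^{\ell+1}$ and $\alpha_j\le\lambda_{2^\ell}$. This contribution is thus at most $C\sqrt{(1+B^2)T}\,2^\ell h_{2^\ell}$, where $h_j=\sqrt{\lambda_j\log(eD/j)}$. The sequence $h_j$ is nonincreasing, so $\sum_\ell2^\ell h_{2^\ell}\le2\sum_{j\le r}h_j$. This proves (7). ∎

## D Proof of Theorem 3

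Each instance hides a uniformly random projection $S$ of rank $q$ in a fixed subspace of dimension $d'$, with strength $\Delta\le1/2$. Consider the joint law of $S$ and everything the learner knows when it chooses $\Sigma_t$. Let $J_t$ be its Kullback–Leibler divergence from the corresponding law with $\Delta=0$. Under the latter law, $S$ is independent of the history. Note that $J_1=0$.

**Lemma 2.** *Let $A$ be a matrix on the fixed subspace, determined by that history, with $0\preceq A\preceq uI$ and $\operatorname{tr}A\le1$. Then*
$$\mathbb E\operatorname{tr}(AS)\le\frac{2q}{d'}+\frac{4uJ_t}{d'}.$$

*Proof.* Realize $S$ as the projection onto the range of a real standard Gaussian matrix $N\in\mathbb R^{d'\times q}$. Then $\mathbb E[NN^\top\mid S]=d'S$. For fixed $A$ and $s=d'/(4u)$, Jensen's inequality gives
$$\mathbb Ee^{s\operatorname{tr}(AS)}\le\mathbb Ee^{s\operatorname{tr}(ANN^\top)/d'}=\det(I-2sA/d')^{-q/2}\le e^{2sq/d'}.$$
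Now apply the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ to $f=s\operatorname{tr}(AS)$. ∎

### D.1 Part (a)

Take $q=r$, $d'=d$ and
$$H_t=\Delta S+W_t,\qquad W_t=\frac{N_t+N_t^\top}{10\sqrt d},\qquad e_t=b_t\sim\mathcal N(0,B^2I/d).$$
The $N_t$ are $d\times d$ real standard Gaussian matrices, and all these variables are independent. The standard bounds $\mathbb E\|N_t\|\le2\sqrt d$ and $\operatorname{Var}\|N_t\|\le1$ give $\mathbb E\|W_t\|^2\le1/5$, so both assumptions hold. Comparing with the covariance $S/r$ gives
$$\operatorname{Reg}\ge\Delta\sum_{t\le T}\big(1-\mathbb E\operatorname{tr}(S\Sigma_t)\big).\tag{16}$$

Given $S$, the history and $\epsilon_t$, the gradient is Gaussian with mean $\Delta S\epsilon_t$ and covariance
$$\frac{\|\epsilon_t\|^2I+\epsilon_t\epsilon_t^\top}{50d}+\frac{B^2}dI\ \succeq\ \frac{\|\epsilon_t\|^2+B^2}{50d}I.$$
The chain rule for divergence yields
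$$J_{t+1}-J_t\le\frac{25d\Delta^2}{1+B^2}\,\mathbb E\operatorname{tr}(M_tS),\qquad M_t=\mathbb E_{\epsilon\sim\mathcal N(0,\Sigma_t)}\frac{(1+B^2)\,\epsilon\epsilon^\top}{\|\epsilon\|^2+B^2}.$$

By concavity, $\operatorname{tr}M_t\le1$. To bound $\|M_t\|$, recall that $\Sigma_t\preceq I/r$. The event $\|\epsilon\|^2\ge1/2$ contributes at most $2\Sigma_t$. On its complement the integrand has norm at most one. Since $\operatorname{Var}\|\epsilon\|^2\le2/r$, that complement has probability at most $8/r$ by Chebyshev's inequality. Hence $\|M_t\|\le10/r$.

Put $x_t=2r/d+40J_t/(dr)$. By Lemma 2, both $\mathbb E\operatorname{tr}(M_tS)$ and $\mathbb E\operatorname{tr}(\Sigma_tS)$ are at most $x_t$. It follows that
$$x_{t+1}\le x_t\Big(1+\frac{1000\Delta^2}{r(1+B^2)}\Big).$$
Choose
$$\Delta^2=\min\Big\{\frac14,\ \frac{(1+B^2)\,r\log(d/r)}{4000\,T}\Big\}.$$
Then $x_t\le2(r/d)^{3/4}<3/4$ for all $t\le T$. By (16), $\operatorname{Reg}\ge\Delta T/4$. ∎

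### D.2 Part (b)

Let $j_*$ maximize $j\sqrt{\lambda_j}$. Write $M$ for the maximum and $\lambda_*=\lambda_{j_*}$. Since $\sqrt{\lambda_j}\le M/j$, we have
$$\sum_j\sqrt{\lambda_j}\le M\log(er),\qquad1\le M^2\pi^2/6.$$
In particular $1/\lambda_*\le2r^2$. Put $k=\lfloor j_*/2\rfloor$ and $q=j_*-k$. By maximality, $\lambda_{k+1}\le4\lambda_*$.

Let $P_0$ be a fixed projection of rank $k$. Hide $S$ in its orthogonal complement, which has dimension $d'\ge d/2$. Take
$$H_t=P_0+\Delta S,\qquad e_t=b_t\sim\mathcal N(0,B^2I/d),\qquad\Delta^2=\frac{B^2}{32\lambda_*T}\le\frac14.$$
Define
$$y_t=\sum_{j\le k}\lambda_j-\operatorname{tr}(P_0\Sigma_t)\ge0,\qquad Y=\sum_{t\le T}\mathbb Ey_t,\qquad\Omega=\sum_{t\le T}\mathbb E\operatorname{tr}(S\Sigma_t).$$
Here $Y$ measures the variance diverted from the known sharp directions, and $\Omega$ the variance placed on the hidden ones. The definition of regret and the chain rule give
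$$\operatorname{Reg}\ge Y+\Delta Tq\lambda_*-\Delta\Omega,\qquad J_t\le\frac{d\Delta^2\Omega}{2B^2}.\tag{17}$$

Let $\Sigma'_t$ be the compression of $\Sigma_t$ to the complement of $P_0$. Let $\Pi$ be its spectral projection onto eigenvalues above $\lambda_{k+1}$. Because $\Sigma_t\in\mathcal K_\lambda$,
$$\operatorname{tr}((P_0+\Pi)\Sigma_t)\le\sum_{j\le k}\lambda_j+\lambda_{k+1}\operatorname{rank}\Pi.$$
Thus $\operatorname{tr}(\Sigma'_t-\lambda_{k+1}I)_+\le y_t$. The remaining part of $\Sigma'_t$ has norm at most $4\lambda_*$, so Lemma 2 applies to it. Summing over $t$ and using (17),
$$\Omega\le Y+\frac{4qT}d+\frac{16\lambda_*T\Delta^2}{B^2}\,\Omega=Y+\frac{4qT}d+\frac\Omega2.$$
Hence $\Omega\le2Y+8qT/d$. Since $\Delta\le1/2$ and $d\ge32r^2\ge16/\lambda_*$,
$$\operatorname{Reg}\ge\Delta Tq\Big(\lambda_*-\frac8d\Big)\ge\frac{\Delta Tq\lambda_*}2\ge\frac{BM\sqrt T}{4\sqrt{32}}.$$
The bound $M\ge\sum_j\sqrt{\lambda_j}/\log(er)$ completes the proof. ∎

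### D.3 Part (c)

Use the Hessians of part (a). By linearity, we may assume that the queries within one step are orthonormal. Consider a query $x$, and let $\Pi$ project onto the complement of the earlier queries of that step. By symmetry of $H_t$, the vector $(I-\Pi)H_tx$ is already known.

The law of $W_t$ is rotation invariant, and its entries on and above the diagonal are independent. By induction over the queries, as in [19], the conditional law of $\Pi H_tx$ given $S$ and the history is
$$\mathcal N\Big(\Delta\Pi Sx,\ \frac{\Pi+xx^\top}{50d}\Big).$$
Each query therefore adds at most $25d\Delta^2$ to the divergence, so $J_t\le25d\Delta^2mT$. Choose $\Delta^2=\min\{1/4,\ r/(400mT)\}$. Lemma 2 with $u=1/r$ gives
$$\mathbb E\operatorname{tr}(S\Sigma_t)\le\frac12+\frac{100\Delta^2mT}r\le\frac34.$$
By (16), $\operatorname{Reg}\ge\Delta T/4$. ∎
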